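# The cost of computerized targeting in infinite-dimensional models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carone, Luedtke and van der Laan (2016) showed how to compute an efficient one-step estimator from numerical evaluations of a parameter. They left open whether targeted substitution estimators can be computerized as well. We determine how many evaluations efficient substitution requires. We consider densities on $[0,1]^d$ of smoothness $s>d/2$, and Hilbert-valued parameters with a Lipschitz derivative and an efficient influence function of smoothness $0<\beta\le s$. Two evaluations always suffice for the one-step estimator. In contrast, when $s+\beta\le d$, a substitution estimator can be efficient in every such problem if and only if the number of evaluations grows faster than $n^{1-s/d}$. If each call may also return the entire influence function of a scalar summary, as in reverse-mode automatic differentiation, the threshold becomes $n^{(d-s-\beta)/(3d)}$. In both settings we find the minimax error, up to constants, for every budget. The lower bounds hold for all adaptive randomized algorithms. They use either a parameter that varies with $n$ or one fixed infinite-dimensional parameter. For a fixed Euclidean parameter with nonsingular efficiency bound, a bounded number of evaluations suffices.

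**Keywords:** asymptotic efficiency, automatic differentiation, query complexity, substitution estimator, targeted minimum loss-based estimation.

## 1 Introduction

A substitution estimator is obtained by evaluating the parameter of interest at an estimated distribution in the model. It therefore satisfies every constraint that the parameter does: an estimated distance is nonnegative, and an estimated survival curve is monotone. One-step estimators add a correction on the scale of the parameter and carry no such guarantee. A main attraction of targeted minimum loss-based estimation (TMLE; van der Laan and Rubin, 2006) is that it achieves efficiency while remaining a substitution estimator. This is especially relevant for function-valued parameters (van der Laan and Gruber, 2016; Rytgaard and van der Laan, 2021).

Both constructions traditionally begin with an analytic derivation of the efficient influence function (EIF). Frangakis et al. (2015), Luedtke et al. (2015) and Ichimura and Newey (2022) replaced this derivation by differentiation along contamination paths. Carone, Luedtke and van der Laan (2016), hereafter CLV, treated general models by composing the parameter with the Kullback–Leibler projection onto the model; see also van der Laan et al. (2015). CLV observed that a single secant of this composite map gives the whole one-step correction. In their concluding section, they noted that their representation is poorly suited to TMLE and suggested that other representations might do better.

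Later work has refined the numerical analysis (Jordan et al., 2022) and introduced automatic differentiation (Agrawal et al., 2024; Luedtke, 2024). Substitution estimators that make no use of the EIF are also available under suitable conditions, through undersmoothing (Goldstein and Messer, 1992; van der Laan et al., 2023) or kernel debiasing (Cho et al., 2024). The closest negative result we know is that of Bickel and Ritov (2003). They showed that a density estimator constructed without reference to the parameter cannot in general be both rate-optimal and uniformly root-$n$ consistent for bounded linear functionals. To our knowledge, the amount of access to the parameter that efficient substitution requires has not been determined.

In this article, we determine it over classes described by the smoothness $s>d/2$ of the density and the smoothness $\beta\le s$ of the EIF. The table gives the number of calls $k_n$ needed for efficiency in every problem of the class. The two polynomial conditions are necessary and sufficient.

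| Estimator and type of access | $s+\beta>d$ | $s+\beta\le d$ |
|---|---|---|
| One-step, evaluations | two suffice | two suffice |
| Substitution, evaluations and directional derivatives | none to construct the fit | $k_n/n^{1-s/d}\to\infty$ |
| Substitution, also influence functions of scalar summaries | none to construct the fit | $k_n/n^{(d-s-\beta)/(3d)}\to\infty$ |

Thus targeting can be computerized with the tools of CLV, using $o(n^{1/2})$ evaluations. However, no representation built from these types of access can make it as cheap as the one-step correction throughout the class.

Our proofs draw on numerical optimization. Random search directions are standard in derivative-free methods (Nesterov and Spokoiny, 2017). Lower bounds based on the unexplored corner of a Gaussian matrix are due to Braverman et al. (2020). Cube-root complexities appear in Bakshi et al. (2022) and, for quadratic objectives with bounded trace, in Liu et al. (2023). Dereziński et al. (2026) study linear systems with and without transpose products. These lower bounds do not apply directly here, because the sample is itself informative about an exact solution of the targeting problem, namely the true density. Our thresholds arise from the interplay between the sample and the calls.

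The remainder of the article proceeds as follows. Section 2 states the main result and reduces it to two properties, which are verified in Section 3. Section 4 describes the estimator and the cases in which few calls suffice. Section 5 gives two examples, and Section 6 concludes. Theorem 1 is proved in the main text, and Theorems 2 to 5 in the Appendix.

## 2 The number of calls needed for efficient substitution

### 2.1 Preliminaries

Let $X_1,\dots,X_n$ be independent draws from $P_0\in\mathscr M$, with Lebesgue density $p_0$ on $[0,1]^d$. The parameter $\Psi:\mathscr M\to\mathbb H$ takes values in a separable Hilbert space and has EIF $\phi_0$ at $P_0$; see Luedtke and Chung (2024) for the Hilbert-valued theory. We call an estimator $\psi_n$ *efficient* if
$$\psi_n-\Psi(P_0)=\frac1n\sum_{i=1}^n\phi_0(X_i)+o_P(n^{-1/2}).$$
We identify distributions with their densities. Let $\Pi$ be the Kullback–Leibler projection onto $\mathscr M$, and let $F:=\Psi\circ\Pi$ be the map that CLV differentiate.

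We write $\|\cdot\|$ for Hilbert space and operator norms, $|\cdot|$ for Euclidean norms, and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. Fix a periodized, compactly supported orthonormal wavelet basis of regularity greater than $s$ (Giné and Nickl, 2016, Chapter 4). It decomposes the functions in $L_2[0,1]^d$ with integral zero into levels $W_0,W_1,\dots$ of dimensions $D_j=(2^d-1)2^{jd}$. Let $Q_j$ be the orthogonal projection onto $W_j$. The basis functions $e_{jl}$ satisfy
$$\Big\|\sum_l c_le_{jl}\Big\|_\infty\le C_WD_j^{1/2}\max_l|c_l|.\tag{2.1}$$

Throughout, we fix $s>d/2$, $0<\beta\le s$ and $L\ge2$, and set $\sigma:=s/d$ and $\tau:=\beta/d$. A *problem* is a triple $(\mathscr M,\Psi,P_0)$ satisfying the following conditions.

**(A1)** *(smoothness of the density)* We have $1/L\le p_0\le L$ and $\|Q_jp_0\|\le LD_j^{-\sigma}$ for all $j$.

**(A2)** *(second-order remainder)* The map $F$ is defined on the set $\mathscr U$ of densities $q$ with $\|q-p_0\|_\infty\le1/L$. There are Hilbert–Schmidt operators $A_q$ such that, for $q,q'\in\mathscr U$,
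$$\|F(q')-F(q)-A_q(q'-q)\|\le L\|q'-q\|^2,\qquad\|A_q-A_{p_0}\|_{\rm HS}\le L\|q-p_0\|.$$

**(A3)** *(smoothness of the EIF)* We have $A_{p_0}h=\int\phi_0h$ whenever $\int h=0$, and $\|A_{p_0}Q_j\|_{\rm HS}\le LD_j^{-\tau}$ for all $j$.

The first part of (A3) says that differentiating $F$ produces the EIF. We thus consider only problems in which the method of CLV works. The bounds by level place $p_0$ and $\phi_0$ in Besov balls $B^s_{2,\infty}$ and $B^\beta_{2,\infty}$. Constants implicit in $\lesssim$ and $\asymp$ depend only on $(s,\beta,d,L)$ and the basis.

### 2.2 Access to the parameter

An algorithm knows $\mathscr M$, $\mathbb H$ and $(s,\beta,L)$, and it sees the sample. It learns about $\Psi$ through calls of two types.

- A *forward call* returns a value $F(q)$ or a directional derivative $A_qh$, at arguments chosen by the algorithm.
- A *reverse call* returns the function $A_q^*z$, for a chosen $q$ and $z\in\mathbb H$. Up to centering, this is the entire influence function of the scalar parameter $\langle z,F\rangle$.

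*Forward access* permits the first type, and *reverse access* permits both. The secants and analytic derivatives of CLV use forward access. The automatic differentiation algorithm of Luedtke (2024) supplies influence functions of scalar summaries, as in a reverse call. Answers are exact on $\mathscr U$, and nothing is assumed about them elsewhere.

The algorithm may randomize, choose its calls adaptively and perform unlimited further computation. It finally returns a density $q^*$, which defines $P_n^*:=\Pi(q^*)$ and the substitution estimator $\Psi(P_n^*)$. Since $\Pi$ fixes $\mathscr M$, every substitution estimator has this form.

Let $\mathcal R(n,k)$ be the infimum of the numbers $t$ for which some algorithm making at most $k$ calls satisfies
$$\Pr\{\|\Psi(P_n^*)-\Psi(P_0)\|>t\}\le1/4\quad\text{in every problem.}$$

### 2.3 Main result

For $k\ge1$, define
$$N(n,k):=\begin{cases}\min\{n^{1/(1+\sigma+\tau)},\ (n/k)^{1/(2\sigma)}\}&\text{under forward access},\\[3pt](nk^{-3/2})^{1/(1+\sigma+\tau)}&\text{under reverse access}.\end{cases}$$

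**Theorem 1.** *The following hold under either type of access.*

*(a) For all sufficiently large $n$ and all $k\ge1$,*
$$\mathcal R(n,k)\asymp n^{-1/2}+N(n,k)/n.$$

*(b) Given budgets $k_n\ge1$, some sequence of algorithms yields an efficient substitution estimator in every problem if and only if $N(n,k_n)=o(n^{1/2})$. If this condition fails, then for every sequence of algorithms there is one problem, with $\mathbb H=\ell_2$ and not depending on $n$, in which $n^{1/2}\{\Psi(P_n^*)-\Psi(P_0)\}$ is not uniformly tight.*

Solving $N(n,k_n)=o(n^{1/2})$ for $k_n$ gives the thresholds in Section 1.

The quantity $N$ is the number of wavelet coefficients that an optimal algorithm estimates directly from the data. Their noise contributes a second-order error of order $N/n$. The remaining coefficients contribute a bias of order $N^{-\sigma-\tau}$, which must be reduced by means of calls.

The lower bounds are assembled one level at a time. Fix $\kappa\in(0,1/2]$ with $\kappa C_W\sum_jD_j^{1/2-\sigma}\le1/4$. A *block* at level $j$ is a pair $(v,\Theta)$, with $v\in W_j$, such that
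$$\Theta(u)=Su+\|u\|^2\iota\quad(u\in W_j),\qquad\|v\|\le\kappa D_j^{-\sigma},\qquad\|S\|_{\rm HS}\le D_j^{-\tau}.$$
Here $S$ is a linear map into a Euclidean space whose first coordinate vector is $\iota$. Writing $N=N(n,k)$, we establish the following two properties in Section 3.

**(B1)** *(attainability)* Some algorithm making at most $k$ calls satisfies, uniformly over problems and $k$,
$$\Psi(P_n^*)-\Psi(P_0)=\frac1n\sum_{i=1}^n\phi_0(X_i)+O_P(N/n)+o_P(n^{-1/2}).$$

**(B2)** *(hardness of one level)* Suppose that $\sigma+\tau\le1$. There is $c>0$ such that the following holds for each $c_0>0$ and all sufficiently large $n$. If $N\ge c_0n^{1/2}$ and $D_j\le N<D_{j+1}$, there is a random block at level $j$ with this property. For any known density $p^\circ\ge1/2$, any algorithm that sees $n$ draws from $p^\circ+v$, makes $k$ calls to $\Theta$ and returns $u\in W_j$ satisfies
$$\Pr\{|\Theta(u)-\Theta(v)|\ge cN/n\}\ge1/2.$$
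The probability includes the draw of the block.

*Proof of Theorem 1.* The upper bound in (a) and sufficiency in (b) follow from (B1).

For the converse statements, let $\mathscr M$ consist of all densities bounded by 3. Given blocks $(v_j,\Theta_j)$ at distinct levels, put
$$p_0:=1+\sum_jv_j,\qquad\Psi(q):=\big(\Theta_j(Q_jq)\big)_j.\tag{2.2}$$
By (2.1), $3/4\le p_0\le5/4$. Hence (A1) holds and $F=\Psi$ on $\mathscr U$. The remainder in (A2) is at most $\|q'-q\|^2$. Moreover,
$$\|A_q-A_{p_0}\|_{\rm HS}\le2\|q-p_0\|,\qquad\|A_{p_0}Q_j\|_{\rm HS}\le D_j^{-\tau}+2\|v_j\|\le2D_j^{-\tau}.$$
Regular paths of uniformly bounded densities are differentiable in $L_2$, and the tangent space at $P_0$ is unrestricted. The centered kernel of $A_{p_0}$ is therefore the EIF, and (2.2) is a problem. We allow calls to the formula for $\Psi$ and its derivative at any element of $L_2$. Since $\Pi$ is known, this covers calls to $F$.

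The bound $\mathcal R(n,k)\gtrsim n^{-1/2}$ is the usual two-point bound. It follows by considering the known parameter $D_0^{-\tau}\langle q,e_{01}\rangle$ at the densities $1\pm c'n^{-1/2}e_{01}$, with $c'$ small. If $N\ge n^{1/2}$, then $\sigma+\tau\le1$. We apply (B2) with $p^\circ=1$ and use a single block in (2.2). Some realization of the block has failure probability at least $1/2$, which proves (a).

For (b), suppose that $N(n,k_n)\ge c_0n^{1/2}$ along a subsequence, so that again $\sigma+\tau\le1$. Thin the subsequence until the associated levels $j(n)$ are strictly increasing. Draw the blocks of (B2) independently and combine them as in (2.2).

Given all blocks except the one at level $j(n)$, each call to $\Psi$ can be simulated by one call of the same type to $\Theta_{j(n)}$. Let $\pi_n$ be the conditional probability, given all blocks, that the coordinates of block $j(n)$ are estimated with error at least $cc_0n^{-1/2}$. Property (B2) gives $E\pi_n\ge1/2$. By Fatou's lemma, $E\limsup\pi_n\ge1/2$, so some realization has $\limsup\pi_n\ge1/2$.

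On a compact subset of $\ell_2$, the norm of the coordinates beyond an index $K$ tends to zero uniformly as $K\to\infty$. Since $j(n)\to\infty$, the scaled errors are not uniformly tight in this realization. By the central limit theorem, the estimator is not efficient. ∎

## 3 Verification of the two properties

### 3.1 Attainability

**Theorem 2.** *Property (B1) holds under both types of access. Under forward access, it suffices to evaluate $F$ at densities that are all chosen before any answer is received. If $s+\beta>d$, no calls are needed to construct $q^*$.*

The algorithm, given in Section 4.1, does not attempt to recover the EIF. It needs only a small perturbation whose effect on $F$ matches that of the unresolved part of $p_0$. Such a perturbation exists in a suitable subspace of dimension at most $k$.

### 3.2 Hardness under forward access

**Theorem 3.** *Property (B2) holds under forward access. One may take $v=a\xi$ and*
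$$\Theta(u)=\|u\|^2-2\alpha\langle u,\xi\rangle,$$
*where $\xi$ is uniform on the unit sphere of $W_j$ and $a,\alpha>0$ are deterministic. The conclusion holds without the absolute value.*

Each call measures one linear function of $\xi$, while the sample carries information of order $nN^{-2\sigma}$ about it. When $k$ is no larger than this, the algorithm cannot align $u$ well with $\xi$. The quadratic term then prevents it from compensating for poor alignment by taking a long step.

### 3.3 Hardness under reverse access

**Theorem 4.** *Property (B2) holds under reverse access, with $\Theta$ taking values in a space of dimension of order $k$.*

A single reverse call reveals the vector $\xi$ of Theorem 3, so a different construction is needed. We mix $\xi$ with order $k$ irrelevant directions through a square Gaussian matrix. Separating them amounts to solving an ill-conditioned linear system. The sample does contain a noisy copy of $\xi$, but the quadratic coordinate of $\Theta$ prevents the algorithm from using more than a small multiple of that copy.

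## 4 Practical considerations

### 4.1 Construction of the substitution estimator

Use the first $\lceil n/\log n\rceil$ observations to form a wavelet projection estimator $\tilde p$ of dimension of order $n^{1/(2\sigma+1)}$. Let $\hat p_J$ be the projection estimator through level $J$ based on the remaining observations. Choose $J'$ with $D_{J'}\asymp n$.

If $\sigma+\tau>1$, or $k<10$, or $N(n,k)=n^{1/(1+\sigma+\tau)}$, return $\hat p_J$ with $D_J\asymp n^{1/(1+\sigma+\tau)}$.

Otherwise, replace $k$ by the smaller of $k$ and the first integer $k'$ with $N(n,k')<n^{1/2}/\log n$. This does not change the assertion in (B1). Set $r:=\lfloor k/10\rfloor$ and choose $J$ with $D:=D_J\asymp N(n,k)$. Define
$$V:=W_{J+1}\oplus\dots\oplus W_{J'},\qquad h_0:=\hat p_{J'}-\hat p_J\in V.$$
Let $B$ be the restriction of $A_{\tilde p}$ to $V$. Let $\Lambda:V\to V$ multiply level $j$ by $(D_j/D)^{-\gamma/2}$, where $\gamma:=\sigma+1/2\in(1,2\sigma)$. The algorithm has three steps.

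1. *Choose a search space $\mathscr K$.* Under forward access, take the span of $\Lambda\omega_1,\dots,\Lambda\omega_r$, where the wavelet coefficients of the $\omega_i\in V$ are independent random signs. Under reverse access, put $T:=B\Lambda$ and take the span of $\Lambda(T^*T)^i\Lambda^{-1}h_0$ for $1\le i\le2r$. The latter uses $4r$ calls.

2. *Compute secants.* Evaluate $\{F(\tilde p+\epsilon h)-F(\tilde p)\}/\epsilon$, with $\epsilon=n^{-2}$, at $h=h_0$ and along an orthonormal basis of $\mathscr K$. This gives a vector $y_0$ and a linear map $\hat B$ on $\mathscr K$, using at most $2r+2$ calls.

3. *Target.* Return $q^*:=\hat p_J+\hat u$, where
$$\hat u\in\operatorname*{argmin}\big\{\|\hat Bu-y_0\|+\|u\|^2:\ u\in\mathscr K,\ \|u\|_\infty\le1/\log n\big\}.\tag{4.1}$$

The last step is a finite-dimensional convex program and requires no further calls. With probability tending to one, every point at which $F$ is used lies in $\mathscr U$. If one of them is not a density, the algorithm may return an arbitrary density.

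### 4.2 When a bounded number of calls suffices

The cost in Theorem 1 is due to the substitution requirement. It also disappears in the classical setting of a fixed, nondegenerate Euclidean parameter.

**Theorem 5.** *(a) Let $y$ be the secant of $F$ at $\tilde p$ in the direction $\hat p_{J'}-\tilde p$, with step $n^{-2}$. The two-call estimator $F(\tilde p)+y$ is efficient uniformly over all problems.*

*(b) There is an algorithm using $\nu+2$ evaluations whose substitution estimator is efficient in each fixed problem in which $\mathbb H=\mathbb R^\nu$ and $\phi_0$ has a nonsingular covariance matrix.*

Part (a) is a sample-split version of the proposal in Section 4.4 of CLV. We include it so that the two kinds of estimator are compared under the same conditions. The convergence in part (b) cannot be uniform when $s+\beta\le d$, as the first example below shows.

## 5 Illustration

### 5.1 Example 1: Distance to a reference function

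Consider the following variant of the average density parameter studied by CLV:
$$\Psi(P)=\int(p-g)^2,$$
where $g$ is available only through the routine that evaluates $\Psi$. Take $g=1+\alpha\xi$ and $p_0=1+a\xi$, as in Theorem 3. Then
$$\Psi(q)=\Theta(Q_jq)+\alpha^2+\|q-1-Q_jq\|^2.$$
The last term is known, nonnegative and zero at $p_0$. Since Theorem 3 is one-sided, the forward lower bound of order $N/n$ holds within this real-valued family whenever $N\ge n^{1/2}$. The difficult reference functions depend on $n$ and lie close to $p_0$. The parameter is then near the boundary of its range, which is where the substitution property matters most.

For instance, let $d=5$, $s=3$ and $\beta=1$. Under forward access, the minimax error of substitution estimators remains of order $n^{-4/9}$ until $k$ reaches $n^{1/3}$. It then decreases as $n^{-1/6}k^{-5/6}$, and reaches $n^{-1/2}$ at $k=n^{2/5}$.

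### 5.2 Example 2: A discrepancy profile

Now consider the discrepancy between $p$ and $g$ at each resolution,
$$\Psi(P)=\big(\|Q_j(p-g)\|^2\big)_{j\ge0}\in\ell_2.$$
Up to an additive constant, this is (2.2) with the blocks of Theorem 3, and with $v=0$ and $S=0$ at unused levels.

Suppose that $s+\beta\le d$ and that a forward algorithm makes $O(n^{1-s/d})$ calls. The proof of Theorem 1(b) gives one fixed pair $(g,p_0)$ at which its root-$n$ scaled error has no limiting distribution. At the same pair, the two-call one-step estimator is efficient.

## 6 Concluding remarks

The obstacle to computerized targeting noted by CLV is not peculiar to their representation. When $s+\beta\le d$, it affects every method that accesses the parameter through values and derivatives. Reverse-mode differentiation lowers the exponent in the number of calls, but that exponent stays positive whenever $s+\beta<d$.

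The proofs of (B2) use a direction $h$ only through finitely many of its wavelet coefficients. The lower bound in Theorem 1(a) therefore also holds if a forward call may return the EIF at a point, or its empirical mean. An Euler step along the universal least favorable submodel of van der Laan and Gruber (2016) uses one such mean and one reverse call. The reverse bound thus also limits the worst-case accuracy of that method after a given number of steps.

Our lower bounds concern a class of parameters. They do not restrict a method that exploits the full analytic form of a particular one. Our upper bounds assume known smoothness and count calls rather than arithmetic operations. We have not treated adaptation to unknown smoothness or the range $s\le d/2$.

## Appendix

### Proof of Theorem 2

All stochastic orders in this proof are uniform over problems and budgets. Write $A:=A_{p_0}$ and $p_{0,J}:=E\hat p_J$.

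*Step 1: projection estimators.* For $D_J\lesssim n^{2/3}$, a variance calculation gives the first bound below. Bernstein's inequality and (2.1) give the second.
$$\|\hat p_J-p_0\|^2=O_P\Big(\frac{D_J}n+D_J^{-2\sigma}\Big),\qquad\|\hat p_J-p_0\|_\infty=O_P\Big(\sqrt{\frac{D_J\log n}n}+D_J^{1/2-\sigma}\Big).$$
Similarly, since $\sigma>1/2$, we have $\|\tilde p-p_0\|=o_P(n^{-1/4})$ and $\|\tilde p-p_0\|_\infty=o_P(1)$.

For a Hilbert–Schmidt operator $S$, the variable $S(\hat p_J-p_{0,J})$ is a centered average of copies of $\sum_{j\le J}\sum_le_{jl}(X)Se_{jl}$. As $p_0\le L$,
$$E\|S(\hat p_J-p_{0,J})\|^2\lesssim\|S\|_{\rm HS}^2/n.\tag{A.1}$$
This also holds conditionally on $\tilde p$ when $S$ depends on $\tilde p$.

Up to a constant, $\phi_0=\sum_{j,l}(Ae_{jl})e_{jl}$, and the terms with $j>J$ have total variance $O(D_J^{-2\tau})$. The pilot uses a vanishing fraction of the sample. Hence, as $J\to\infty$,
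$$A(\hat p_J-p_{0,J})=\frac1n\sum_{i=1}^n\phi_0(X_i)+o_P(n^{-1/2}).\tag{A.2}$$
Also, $\|A(p_0-p_{0,J})\|\lesssim D_J^{-\sigma-\tau}$.

By (A2) and $\tau\le\sigma$, the choice $D_J\asymp n^{1/(1+\sigma+\tau)}$ therefore leaves a remainder $O_P(D_J/n)+o_P(n^{-1/2})$. If $\sigma+\tau>1$, this is $o_P(n^{-1/2})$. In the other cases in which the algorithm returns $\hat p_J$, we have $D_J\asymp N$. This proves (B1) in all these cases.

*Step 2: reduction to one candidate.* In the remaining cases, $\sigma+\tau\le1$ and
$$n^{1/2}/\log n\lesssim D\lesssim n^{1/(1+\sigma+\tau)}.$$
It follows that $D^{-2\sigma}\lesssim D/n$. Since $3\tau<1+\sigma$, it also follows that $D^{-\tau}\gtrsim n^{-1/4}$. Let $v$ be the projection of $p_0$ onto $V$. By (A2), (A3) and (A.1),
$$\delta:=\|B\|_{\rm HS}=O_P(D^{-\tau}),\qquad\|B(h_0-v)\|=O_P(\delta n^{-1/2}).\tag{A.3}$$

By (2.1), $\|h_0\|\lesssim n^{1/2}$, and $\|h\|_\infty\lesssim n^{1/2}\|h\|$ for $h\in V$. The secants are thus taken within $\mathscr U$ with probability tending to one. By (A2), both $y_0-Bh_0$ and $\hat B-B|_{\mathscr K}$ have norm $O(1/n)$. On its feasible set, the criterion in (4.1) is consequently within $o_P(n^{-1/2})$ of $\|B(u-v)\|+\|u\|^2$.

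Suppose that $\mathscr K$ contains an element $u^\circ$ with
$$\|B(u^\circ-v)\|+\|u^\circ\|^2=O_P(D/n)+o_P(n^{-1/2}),\qquad\|u^\circ\|_\infty=O_P(D^{1/2-\sigma}).\tag{A.4}$$
Then $u^\circ$ is feasible with probability tending to one, so $\hat u$ satisfies the first bound in (A.4) as well. By (A2),
$$F(q^*)-F(p_0)=A(\hat p_J-p_{0,J})+B(\hat u-v)+(A-B)(\hat u-v)+O(n^{-\sigma}+\|q^*-p_0\|^2).$$
The third term has norm at most $L\|\tilde p-p_0\|^2+L\|\hat u-v\|^2$. Together with (A.2), this gives (B1).

It remains to find $u^\circ$. Put $z:=\Lambda^{-1}v$. Summing geometric series and using $1<\gamma<2\sigma$, we obtain
$$\|z\|\lesssim D^{-\sigma},\qquad\|\Lambda\|_{\rm HS}^2\lesssim D,\qquad\|\Lambda x\|_\infty\lesssim D^{1/2}\max_{j,l}|\langle x,e_{jl}\rangle|.\tag{A.5}$$

*Step 3: forward access.* Here $r\asymp nD^{-2\sigma}$. Let
$$u^\circ:=\frac1r\sum_{i=1}^r\langle\omega_i,z\rangle\Lambda\omega_i,$$
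which has mean $v$. Random signs satisfy $E\langle\omega,z\rangle^2\langle\omega,x\rangle^2\le3\|z\|^2\|x\|^2$. Hence, for any operator $S$ independent of the signs,
$$E_\omega\|S(u^\circ-v)\|^2\le3\|z\|^2\|S\Lambda\|_{\rm HS}^2/r.$$
This is $O(D/n)$ for $S=I$ and $O(\delta^2/n)$ for $S=B$. By (A.5), $E\|u^\circ\|_\infty\lesssim D^{1/2}\|z\|$. Thus (A.4) holds.

*Step 4: reverse access.* Here $r^{3/2}\asymp nD^{-1-\sigma-\tau}$. If $\delta=0$, take $u^\circ=0$. Otherwise, we use the classical device of removing the large eigenvalues and treating the others by a Chebyshev polynomial (Axelsson and Lindskog, 1986).

At most $r$ eigenvalues $\lambda_i$ of $T^*T$ exceed $\lambda_*:=\delta^2/r$. Define
$$\pi(\lambda):=\pi_0(\lambda/\lambda_*)\prod_{\lambda_i>\lambda_*}(1-\lambda/\lambda_i),\qquad\pi_0(x):=\frac{\sin\{(2r+1)\arcsin\sqrt x\}}{(2r+1)\sqrt x}.$$
The function $\pi_0$ is a polynomial of degree $r$, with $\pi_0(0)=1$ and $|\pi_0|\le1$ on $[0,1]$. Markov's inequality for polynomials gives $|1-\pi_0(x)|\le\min(2,2r^2x)\le2r\sqrt x$ there. For $\lambda\le\lambda_*$, the product lies in $[0,1]$ and differs from one by at most $\min(1,r\lambda/\lambda_*)$. Therefore, at every eigenvalue $\lambda$ of $T^*T$,
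$$|\pi(\lambda)|\le1,\qquad\sqrt\lambda\,|\pi(\lambda)|\le\delta r^{-3/2},\qquad|1-\pi(\lambda)|\le3r^{3/2}\sqrt\lambda/\delta.$$

Let $\zeta:=\Lambda^{-1}(h_0-v)$ and $u^\circ:=\Lambda\{I-\pi(T^*T)\}(z+\zeta)$. Since $\pi(0)=1$ and $\pi$ has degree at most $2r$, we have $u^\circ\in\mathscr K$. Noting that $T\zeta=B(h_0-v)$, we obtain from (A.3) that
$$\|B(u^\circ-v)\|\le\delta r^{-3/2}\|z\|+2\|T\zeta\|=O_P(D/n)+o_P(n^{-1/2}),$$
$$\|\Lambda^{-1}u^\circ\|\le2\|z\|+3r^{3/2}\|T\zeta\|/\delta=O_P(D^{-\sigma}+n^{1/2}D^{-1-\sigma-\tau})=O_P(D^{-\sigma}).$$
With (A.5) and $\|\Lambda\|\le1$, this proves (A.4). ∎

### Proof of Theorem 3

Write $D:=D_j$, and take
$$a:=\kappa D^{-\sigma},\qquad\alpha:=\frac{\kappa D^{1+\sigma}}{10n}.$$
Since $D\le N$, we have $2\alpha\le D^{-\tau}$ and $k\le nD^{-2\sigma}$. In particular, $(v,\Theta)$ is a block. Since $D\ge2^{-d}c_0n^{1/2}$, we also have $nD^{-2\sigma}=o(D)$, so $k+1\le D$ for large $n$. Let $\rho:=\langle u,\xi\rangle/\|u\|$, with $\rho=0$ if $u=0$.

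Consider first the reference experiment in which the sample is drawn from $p^\circ$, independently of $\xi$. Each call reveals one inner product with $\xi$. Treat $u$ as one more direction and orthonormalize the directions in order, adding arbitrary ones if necessary. By rotation invariance, applied conditionally at each step, the $k+1$ resulting inner products have the law of $k+1$ fixed coordinates of $\xi$.

Let $Y\ge\rho^2$ be the sum of their squares. The product of $Y$ with an independent $\chi^2_D$ variable is $\chi^2_{k+1}$. By Jensen's inequality,
$$E_{\rm ref}\exp(D\rho^2/4)\le E\exp(\chi^2_{k+1}/4)=2^{(k+1)/2}.$$

The Kullback–Leibler divergence of the true joint law of $\xi$ and the sample from the reference law is at most $nE\int v^2/p^\circ\le2na^2$. The entropy inequality $Ef\le{\rm KL}+\log E_{\rm ref}e^f$ now gives
$$E(D\rho^2)\le8na^2+2(k+1)\log2\le5nD^{-2\sigma}.$$
With probability at least $1/2$, therefore, $\rho^2\le10nD^{-1-2\sigma}$.

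Minimizing over the length of $u$ shows that $\Theta(u)\ge-\alpha^2\rho^2$. On the preceding event,
$$\Theta(u)-\Theta(v)\ge2\alpha a-a^2-\alpha^2\rho^2\ge\frac{\kappa^2D}{10n}-\kappa^2D^{-2\sigma}.$$
The last term is $o(D/n)$, and $D\ge2^{-d}N$. This proves the result. ∎

### A lemma on Gaussian matrices

The next lemma follows the idea of Braverman et al. (2020) of preserving an unexplored Gaussian corner. We need a version that allows products on both sides and tracks the solution of a given linear system.

**Lemma 1.** *Let $G$ be an $m\times m$ matrix of independent standard normal variables, with $m\ge8$, and let $b$ be fixed with $|b|\le1$. An algorithm whose other inputs are independent of $G$ adaptively requests $k\le m/4$ products of the form $Gx$ or $G^\top z$. Let $Z$ be the span of the submitted vectors $z$. Then the projection of $G^{-1}b$ onto $G^\top Z$ has expected squared norm at most $6k/m$.*

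*Proof.* We reveal one row and one column at each step. After $t$ steps, $G$ is known except for its compression $G_t:\mathcal X_t\to\mathcal Y_t$ between two known subspaces of dimension $m_t:=m-t$. Conditionally on what has been revealed, $G_t$ is standard Gaussian.

We also maintain a known vector $x_t$, a known $b_t\in\mathcal Y_t$ and a known linear map $K_t$ on $\mathcal X_t$ such that
$$G(x_t+K_ty)-b=G_ty-b_t\qquad\text{for all }y\in\mathcal X_t.\tag{A.6}$$
Initially, $x_0=0$, $b_0=b$ and $K_0=I$.

Each request reduces to a product of $G_t$ or $G_t^\top$ with a unit vector. If no new product is needed, we choose one arbitrarily. We answer as follows.

- Given $z\in\mathcal Y_t$, reveal $G_t^\top z=\rho f$ with $|f|=1$, and then reveal $G_tf=\rho z+g$.
- Given $f\in\mathcal X_t$, reveal $G_tf=\rho z$ with $|z|=1$, and then reveal $G_t^\top z=\rho f+g$.

Put $\mathcal X_{t+1}:=\mathcal X_t\cap f^\perp$ and $\mathcal Y_{t+1}:=\mathcal Y_t\cap z^\perp$. In both cases, $\rho^2$ is $\chi^2_{m_t}$ and the newly revealed unit vector is uniform. The vector $g$ is standard normal in $\mathcal Y_{t+1}$ in the first case and in $\mathcal X_{t+1}$ in the second. These variables and $G_{t+1}$ are conditionally independent.

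In (A.6), choose the coefficient of $f$ in $y$ so that the $z$-component of the right side vanishes. This preserves (A.6), with
$$x_{t+1}=x_t+\langle b_t,z\rangle K_tf/\rho$$
and, writing $b_t^\perp:=b_t-\langle b_t,z\rangle z$,
$$(b_{t+1},K_{t+1})=\begin{cases}\big(b_t^\perp-\langle b_t,z\rangle g/\rho,\ \ K_t|_{\mathcal X_{t+1}}\big)&\text{in the first case},\\[2pt]\big(b_t^\perp,\ \ K_t|_{\mathcal X_{t+1}}-K_tfg^\top/\rho\big)&\text{in the second case}.\end{cases}$$

Let $U_t:=|b_t|^2\|K_t\|_{\rm HS}^2$. In either case, one factor of $U_t$ does not increase. Since $E\rho^{-2}=1/(m_t-2)$, the conditional mean of the other factor grows by at most the ratio $(m_t-1)/(m_t-2)$. Hence, for $t\le k$,
$$EU_t\le\frac{m(m-1)}{m-t-1}\le2m.$$
Because one of $z$ and $f$ is uniform, $x_{t+1}-x_t$ has conditional mean zero and conditional second moment at most $U_t/\{m_t(m_t-2)\}$. As $m_t(m_t-2)\ge3m^2/8$, we obtain $E|x_k|^2\le6k/m$.

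Finally, $Gx_k-b=-b_k\in\mathcal Y_k$ is orthogonal to $Z$. Thus $x_k$ and $G^{-1}b$ have the same projection onto $G^\top Z$. ∎

### Proof of Theorem 4

*Step 1: the block.* Partition $[0,1]^d$ into $D\asymp D_j$ equal dyadic cubes, each containing the support of a level-$j$ wavelet. Choose these wavelets $e_1,\dots,e_D$ to be translates of one another, so that $\|e_l\|_\infty=c_*\sqrt D$ for a constant $c_*$. We identify their span with $\mathbb R^D$.

Let $m:=C_1k$, where the integer $C_1\ge8$ is chosen below. Let $\xi\in\mathbb R^D$, $\Gamma\in\mathbb R^{D\times m}$ and $G\in\mathbb R^{m\times m}$ have independent standard normal entries. Fix a unit vector $b\in\mathbb R^m$. With $\Phi$ the standard normal distribution function, define
$$T:=\frac{b\xi^\top+G\Gamma^\top}{\sqrt D},\qquad\Theta(u):=(\|u\|^2,\ \eta Tu),\qquad v:=\sum_{l=1}^D\frac{2\Phi(\theta\xi_l)-1}{2c_*\sqrt D}\,e_l.$$
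Here $T$ is extended by zero to the other wavelets of level $j$, and
$$\eta:=\frac{D_j^{-\tau}}{20m},\qquad a:=\frac{\kappa D_j^{-\sigma}}2,\qquad\theta:=c_*\sqrt{2\pi}\,a.$$

We have $\|v\|\le a|\xi|/\sqrt D$ and $E\|T\|_{\rm HS}^2=1+m^2$. So $(v,\Theta)$ is a block except with probability at most $1/200+o(1)$. On the exceptional event, we replace it by the block with $v=0$ and $S=0$. It suffices to prove a failure probability of at least $3/4-o(1)$ without this replacement.

From $k^{3/2}=nN^{-1-\sigma-\tau}$ and $N\ge c_0n^{1/2}$, we obtain
$$\frac{m^3}{na^2}\asymp nN^{-2-2\tau}\to0,\qquad\frac{na^2}D\asymp nN^{-1-2\sigma}\to0.\tag{A.7}$$
A Taylor expansion gives $|v/a-\xi/\sqrt D|=O_P(a^2)$. Also, $T\xi/\sqrt D=b|\xi|^2/D+G\Gamma^\top\xi/D$, and the last term has second moment $m^2/D$. Since $a^2\lesssim1/D$ and $m^3=o(D)$,
$$Tv/a=b+O_P(m/\sqrt D)=b+o_P(m^{-1/2}).\tag{A.8}$$

*Step 2: the sample.* We give the algorithm $n_0:=\lceil n/D\rceil$ independent normal observations with mean $\theta\xi_l$ and variance one, for each $l$. From these it can simulate a draw from $p^\circ+v$ as follows.

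With probability $1/2$, draw from the density $2p^\circ-1$. Otherwise, choose $l$ uniformly and take the sign $\varsigma$ of an unused observation with index $l$. Then draw from the density $D\{1+\varsigma e_l/(c_*\sqrt D)\}$ on the $l$th cube. This second branch has overall density $1+2v$, as required.

Each index is used $n/(2D)\gtrsim n^{1/3}$ times on average. By Chernoff's bound, the probability that some supply is exhausted is $o(1)$. We may therefore replace the sample by the normal observations. Gaussian conditioning gives
$$\xi=\bar\xi+\sqrt{1-\mu}\,\xi',\qquad\mu:=\frac{n_0\theta^2}{1+n_0\theta^2}\lesssim\frac{na^2}D\to0.$$
The vector $\bar\xi$ is known and is centered normal with covariance $\mu I$. The vector $\xi'$ is standard normal and independent of the observations, $G$ and $\Gamma$.

Put $b':=\sqrt{1-\mu}\,b$, $\tilde G:=[b',G]$ and $\tilde\Gamma:=[\xi',\Gamma]$. Then
$$T=(b\bar\xi^\top+\tilde G\tilde\Gamma^\top)/\sqrt D.\tag{A.9}$$

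*Step 3: the calls.* By (A.9), a forward call can be answered by one product with $\tilde\Gamma^\top$ followed by one with $G$. A reverse call can be answered by one product $G^\top z$ followed by the product of $\tilde\Gamma$ with $\tilde G^\top z$. We reveal all these intermediate products. Let $Z$ be the span of the submitted vectors $z\in\mathbb R^m$.

We claim that there is an $(m+1)\times(k+1)$ standard Gaussian matrix $\Gamma^\circ$ such that the output satisfies
$$\operatorname{dist}(\tilde\Gamma^\top u,\ \tilde G^\top Z)\le\|\Gamma^\circ\|\,\|u\|.\tag{A.10}$$
To see this, condition on $G$ and the observations, and treat $u$ as a last forward request. Orthonormalize the forward requests as $u_1,u_2,\dots$. When $u_t$ is submitted, let $\mathcal W_t\subseteq\tilde G^\top Z$ be the span of the vectors to which $\tilde\Gamma$ has already been applied.

Given the past, the component of $\tilde\Gamma^\top u_t$ in $\mathcal W_t^\perp$ is standard normal. Add to it an independent standard normal vector in $\mathcal W_t$, and call the sum $g_t$. The $g_t$ are independent standard normal vectors, and $\tilde\Gamma^\top u_t-g_t\in\tilde G^\top Z$. Taking them as the columns of $\Gamma^\circ$, with independent extra columns if needed, proves (A.10).

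Let $x:=G^{-1}b'$. We use three standard facts:

- The variable $|G^{-1}b|^{-2}$ is $\chi^2_1$.
- We have $\Pr(\|G^{-1}\|\ge t)\le2.35\sqrt m/t$ (Sankar et al., 2006).
- A standard Gaussian $m_1\times m_2$ matrix has expected norm at most $\sqrt{m_1}+\sqrt{m_2}$ (Davidson and Szarek, 2001).

Hence there is an absolute constant $C_2$ such that, for large $n$ and with probability at least $7/8$,
$$C_2^{-1}\le|x|\le C_2,\qquad\max\{\|G^{-1}\|,\|\tilde G\|,\|\Gamma^\circ\|\}\le C_2\sqrt m.\tag{A.11}$$
Apply Lemma 1 conditionally on $\tilde\Gamma$ and the observations. By Markov's inequality, we can fix $C_1$ so large that, with probability at least $7/8$,
$$|\langle x,w\rangle|\le|w|/(2C_2)\qquad\text{for all }w\in G^\top Z.\tag{A.12}$$

We work on the event on which (A.11) and (A.12) hold, $|\bar\xi|^2\le2\mu D$, and the error in (A.8) is $o(m^{-1/2})$. This event has probability at least $3/4-o(1)$.

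*Step 4: the contradiction.* Suppose that $|\Theta(u)-\Theta(v)|<cN/n$. Below, $C$ denotes constants that do not depend on $c$ or $c_0$.

The first coordinate of $\Theta$ and (A.7) give $\|u\|^2\le2cN/n$ for large $n$. Thus
$$t_0:=\frac{\langle\bar\xi,u\rangle}{a\sqrt D}\qquad\text{satisfies}\qquad|t_0|\le\frac{\sqrt{2\mu}\,\|u\|}a\le C\sqrt c\le\frac12,$$
provided $c$ is small. By (A.9), (A.10) and (A.11), some $z\in Z$ satisfies
$$|Tu/a-t_0b-\tilde G\tilde G^\top z|\le\frac{C_2^2m\|u\|}{a\sqrt D}\lesssim\frac m{\sqrt{na^2}}=o(m^{-1/2}).$$
The other coordinates of $\Theta$ give
$$\frac{|T(u-v)|}a\le\frac{cN}{n\eta a}\le Cc\,mk^{-3/2}\le Cc\,m^{-1/2}.$$
Combining these bounds with (A.8), we find for large $n$ that
$$\tilde G\tilde G^\top z=tb'+\Delta,\qquad t:=\frac{1-t_0}{\sqrt{1-\mu}}\ge\frac12,\qquad|\Delta|\le Cc\,m^{-1/2}.$$

Put $w:=G^\top z$, so that $\langle b',z\rangle=\langle x,w\rangle$. Since $\tilde G\tilde G^\top=b'b'^\top+GG^\top$, multiplying by $G^{-1}$ gives
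$$w=\lambda x+G^{-1}\Delta,\qquad\lambda:=t-\langle x,w\rangle,\qquad|G^{-1}\Delta|\le\varepsilon:=CC_2c.$$
By (A.11) and (A.12), $|\langle x,w\rangle|\le|x||w|/2$. Therefore
$$|\lambda||x|-\varepsilon\le\frac{|\langle x,w\rangle|}{|x|}\le\frac{|\lambda||x|+\varepsilon}2.$$
It follows that $|\lambda||x|\le3\varepsilon$ and $|w|\le4\varepsilon$. Consequently,
$$t=\lambda+\langle x,w\rangle\le\frac{3\varepsilon}{|x|}+2\varepsilon|x|\le5C_2\varepsilon.$$
For sufficiently small $c$, this contradicts $t\ge1/2$. ∎

### Proof of Theorem 5

For (a), apply (A2) once to the secant and once to the pair $(\tilde p,p_0)$. This gives
$$F(\tilde p)+y-F(p_0)=A_{\tilde p}(\hat p_{J'}-p_0)+O_P(\|\tilde p-p_0\|^2+n^{-1}).$$
The truncation bias is $O_P(n^{-\sigma})$. By (A.1), replacing $A_{\tilde p}$ by $A$ in the centered term costs $O_P(\|\tilde p-p_0\|n^{-1/2})$. The claim follows from (A.2).

For (b), draw the functions $h_i:=\sum_{j,l}D_j^{-2}\omega_{ijl}e_{jl}$ for $1\le i\le\nu$, where the $\omega_{ijl}$ are independent standard normal variables. By (2.1), these functions are almost surely bounded.

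Nonsingularity of the covariance of $\phi_0$ implies that $A$ maps onto $\mathbb R^\nu$. The vectors $Ah_i$ are therefore independent nondegenerate Gaussian vectors. They almost surely form an invertible matrix, whose law does not depend on $n$. The secants $y_i$ of $F$ at $\tilde p$ in the directions $h_i$, with step $n^{-2}$, satisfy $y_i=A_{\tilde p}h_i+O_P(n^{-2})=Ah_i+o_P(1)$.

By part (a) and (A2), $y=o_P(n^{-1/4})$. Solve $\sum_iw_iy_i=y$, so that $w=o_P(n^{-1/4})$, and return $q^*:=\tilde p+\sum_iw_ih_i$. With probability tending to one, $q^*\in\mathscr U$. By (A2),
$$F(q^*)=F(\tilde p)+y+o_P(n^{-1/2}).$$
This estimator is efficient by part (a), and it uses $\nu+2$ evaluations. ∎
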